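# A Short Convergence Proof for Differentially Private Gradient Tracking over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof, in corrected form, of the convergence theorem of Chen, Wang and Zhang for differentially private gradient tracking over directed graphs. A change of variables collects the sampling noise and both privacy noises into one input of the noise-free method. One scalar Lyapunov inequality, valid on every sample path, then controls that method. The theorem is false as printed, for both of its parameter schemes. For nonconvex objectives bounded below, we prove its almost sure and mean square conclusions unchanged, for almost every choice of the constants in *Scheme (S1)* and under a different step-size bound in *Scheme (S2)*. Examples show that neither restriction can be removed. The same inequality gives polynomial and exponential rates under the Polyak–Łojasiewicz condition.

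## I. Introduction

Gradient tracking lets a network minimize an average of local objectives by exchanging states and estimates of the average gradient. Its version for directed graphs is the push–pull method ([2], [3]). The usual analysis couples the optimality, consensus and tracking errors through a matrix inequality. Noisy communication is treated in [4], [5], where the accumulation of noise in the tracking variable is the main obstacle. For nonconvex objectives, existing approaches include singular perturbations ([6]), Lyapunov functions with a vector of weighted errors ([7]), and descent estimates over several steps ([8], [9]).

To protect the agents' data, Chen, Wang and Zhang [1] add Laplacian noise to every message and choose the parameters from the horizon $K$ by one of two schemes. Their main theorem [1, Th. 1] asserts that the output is asymptotically stationary for nonconvex objectives. Its proof, the only one we know, carries three noises through a $3\times3$ system of moment inequalities. It then needs a boundedness argument for one scheme and a matrix inversion for the other.

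That theorem cannot be proved as printed, because it is false. Its proof treats runs with different horizons as one trajectory, and uses spectral radii as Euclidean operator norms. Table I lists the changes made here. The difficulty of controlling a prescribed iterate is already known for centralized stochastic gradient descent ([10]).

**Table I. Comparison with the convergence statements of [1]**

| Statement in [1] | Change made here | Why a change is needed |
|---|---|---|
| Th. 1, objective | $F$ is bounded below, as the proof in [1] assumes | Linear $F$ |
| Th. 1, *Scheme (S1)* | A null set of constants is excluded; more exponents are allowed | Example 2 |
| Ths. 1 and 3, *Scheme (S2)* | The bound on $\gamma$ is replaced | Examples 1 and 4 |
| Ths. 2 and 3, rates | The tracking-noise term is larger; no other term is worse | Example 3 |

The contributions are as follows.

- The noise is removed before any Lyapunov analysis, and the remaining deterministic system satisfies one scalar inequality for both schemes. No comparison matrix, conditional expectation or preliminary boundedness argument is needed.
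- Two short arguments pass from this inequality to the last iterate, which is the step missing in [1].
- Counterexamples account for each change in Table I.

Section II fixes the setting, Section III states the results, Section IV gives the examples, and Section V concludes. The complete convergence proof is in the appendices.

*Notation.* The agents' vectors are the rows of $n\times d$ arrays. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or array, and the operator norm of an $n\times n$ matrix. We write $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$, $z_+=\max\{z,0\}$, and $\mathbf 1$ for the column of ones. The law $\mathrm{Lap}(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$ and variance $2\sigma^2$. The constant $C$ may change from line to line. It depends only on the fixed data of Section II and the initial state, and never on $K$, the step-sizes, the sampling number or the noise scales.

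## II. Preliminaries and problem formulation

### A. Graph theory

A nonnegative matrix $M$ induces a graph $\mathcal G_M$ with an edge $j\to i$ whenever $M_{ij}>0$. The $n$ agents use two such matrices $\mathcal R,\mathcal C$, with Laplacians
$$\mathcal L_1=\operatorname{diag}(\mathcal R\mathbf 1)-\mathcal R,\qquad \mathcal L_2=\operatorname{diag}(\mathbf 1^\top\mathcal C)-\mathcal C .$$

**Assumption 1.** Some agent is the root of a spanning tree in both $\mathcal G_{\mathcal R}$ and $\mathcal G_{\mathcal C^\top}$.

Fix any $\bar\alpha,\bar\beta>0$ with $\bar\alpha\sum_j\mathcal R_{ij}<1$ and $\bar\beta\sum_j\mathcal C_{ji}<1$ for all $i$. For $0<\alpha\le\bar\alpha$ and $0<\beta\le\bar\beta$, put
$$A=I-\alpha\mathcal L_1,\qquad B=I-\beta\mathcal L_2 .$$
Then $A$ is row-stochastic and $B$ is column-stochastic, so all their powers have norm at most $\sqrt n$.

**Lemma 1.** Under Assumption 1, there are $v_1,v_2\in\mathbb R^n$ with
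$$v_1^\top\mathcal L_1=0,\quad \mathcal L_2v_2=0,\quad \mathbf 1^\top v_1=\mathbf 1^\top v_2=n,\quad \kappa:=v_1^\top v_2/n>0 .$$
Let $W_1=I-\mathbf 1v_1^\top/n$ and $W_2=I-v_2\mathbf 1^\top/n$.

(i) There are seminorms $N_1,N_2$ and a constant $0<r\le1/\max\{\bar\alpha,\bar\beta\}$, independent of $\alpha,\beta$, such that $\|W_jz\|\le N_j(z)\le C\|W_jz\|$ and
$$N_1(Az)\le(1-r\alpha)N_1(z),\qquad N_2(Bz)\le(1-r\beta)N_2(z).$$

(ii) There are matrices $H_j$ with $\sum_{j\ge0}\|H_j\|\le C$ such that the solution of $t_0=b_0$, $t_{k+1}=Bt_k+b_{k+1}-b_k$ is $t_k=\sum_{l=0}^kH_{k-l}b_l$.

**Proof.** See Appendix B. ∎

### B. Problem formulation

The agents seek a stationary point of
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,\ell_i(x,\xi_i),\qquad x\in\mathbb R^d, \tag{1}$$
where $\xi_i$ is a random data sample of Agent $i$.

**Assumption 2.** Each sampled gradient $\nabla\ell_i(x,\xi_i)$ is $L$-Lipschitz in $x$, has mean $\nabla f_i(x)$, and has variance at most $\sigma_g^2$. Moreover, $F_*=\inf F>-\infty$.

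The Polyak–Łojasiewicz condition below is used only in Theorem 2.

**Assumption 3.** For some $0<\mu\le L$ and all $x$, $2\mu(F(x)-F_*)\le\|\nabla F(x)\|^2$.

### C. Local differential privacy

Two datasets of Agent $i$ are *adjacent* if they differ in one sample and the two corresponding gradients differ by at most $\Lambda$ in $\ell_1$ norm at every $x$. Agent $i$ has *privacy budget* $\varepsilon_i$ if such a change multiplies the probability of any event concerning the transmitted messages by at most $e^{\varepsilon_i}$.

## III. Main results

### A. The algorithm

Fix a deterministic initial state $x_0$. A run with horizon $K$ uses step-sizes $\alpha,\beta,\gamma$ and a sampling number $m$, all constant during the run. Starting from $y_0=g_0$, the algorithm of [1] computes, for $k=0,\dots,K$,
$$\begin{aligned}x_{k+1}&=Ax_k+\alpha\mathcal R\zeta_k-\gamma y_k,\\ y_{k+1}&=By_k+\beta\mathcal C\eta_k+g_{k+1}-g_k,\end{aligned}\tag{2}$$
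and returns $x_{K+1}$. All noise coordinates are independent. Those of $\zeta_{i,k}$ and $\eta_{i,k}$ have laws $\mathrm{Lap}(\sigma_k^{(\zeta_i)})$ and $\mathrm{Lap}(\sigma_k^{(\eta_i)})$.

The row $g_{i,k}$ averages $m$ freshly sampled gradients at $x_{i,k}$. As in [1], batches of this size are assumed to be available. With or without replacement,
$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le n\sigma_g^2/m, \tag{3}$$
where $\nabla f(x)$ has rows $\nabla f_i(x_i)$.

### B. Convergence analysis

We compare (2) with exact gradient tracking driven by an arbitrary input $e_k$:
$$\begin{aligned}X_{k+1}&=AX_k-\gamma(Y_k+e_k),&X_0&=x_0,\\ Y_{k+1}&=BY_k+\nabla f(X_{k+1})-\nabla f(X_k),\quad&Y_0&=\nabla f(x_0).\end{aligned}\tag{4}$$
For a weight $\delta>0$, define
$$\bar X_k=v_1^\top X_k/n,\qquad D_k=N_1(X_k)+\delta N_2(Y_k),$$
$$V_k=F(\bar X_k)-F_*+D_k^2,\qquad U_k=\tfrac12\|\nabla F(\bar X_k)\|^2+LD_k^2 .$$

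**Lemma 2.** Under Assumptions 1 and 2, there are $\delta,c_0>0$, depending only on $\mathcal R,\mathcal C,\bar\alpha,\bar\beta,L$, with the following property. If
$$\alpha\le\bar\alpha,\qquad\beta\le\bar\beta,\qquad0<\gamma\le c_0\min\{\alpha,\beta\}, \tag{5}$$
then $\gamma<1$, $\kappa L\gamma<1$, and every solution of (4) satisfies
$$V_{k+1}\le V_k-\kappa\gamma U_k+C\gamma\|e_k\|^2 . \tag{6}$$

**Proof.** See Appendix C. ∎

Let $\sigma_\zeta,\sigma_\eta$ be the largest scales of the two privacy noises in the run, and put
$$\nu=\frac1m+\frac{\alpha^2\sigma_\zeta^2}{\gamma}+(K+1)\beta^2\sigma_\eta^2 .$$

**Lemma 3.** Under Assumptions 1, 2 and (5), the states of (2) can be written as $x_k=X_k+s_k$, where $(X_k,Y_k)$ solves (4) and
$$\mathbb E\|s_k\|^2+\mathbb E\|e_k\|^2\le C\nu,\qquad 0\le k\le K+1 .$$

**Proof.** See Appendix D. ∎

*Remark 1.* Several ingredients are borrowed. Adapted norms and the two disagreement estimates are standard for push–pull ([2], [3]). Adding disagreement terms to the objective gap is also standard ([6], [7]). Studying a shifted sequence is the perturbed-iterate idea ([11]). The closest use of it that we know is [9], which separates the sampling noise in the tracker and shifts the averaged state. Here the whole state is shifted and the tracker is recomputed, so that all three noises become one input.

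The two schemes of [1] are as follows.

*Scheme (S1).* For $a=(a_1,\dots,a_4)\in(0,\infty)^4$,
$$\alpha=\frac{a_1}{(K+1)^{p_\alpha}},\quad\beta=\frac{a_2}{(K+1)^{p_\beta}},\quad\gamma=\frac{a_3}{(K+1)^{p_\gamma}},\quad m=\lfloor a_4K^{p_m}\rfloor+1,$$
with $\sigma_k^{(\zeta_i)}=(k+1)^{p_{\zeta_i}}$ and $\sigma_k^{(\eta_i)}=(k+1)^{p_{\eta_i}}$.

*Scheme (S2).* The step-sizes do not depend on $K$, and $m=\lfloor p_m^K\rfloor+1$, $\sigma_k^{(\zeta_i)}=p_{\zeta_i}^K$, $\sigma_k^{(\eta_i)}=p_{\eta_i}^K$, with positive bases.

**Assumption 4.** In *Scheme (S1)*, put $p_\zeta=\max_i(p_{\zeta_i})_+$ and $p_\eta=\max_i(p_{\eta_i})_+$. Then $\max\{p_\alpha,p_\beta\}<p_\gamma<1$ and
$$\vartheta:=\min\{p_m,\ 2p_\alpha-p_\gamma-2p_\zeta,\ 2p_\beta-1-2p_\eta\}>0 .$$

**Assumption 5.** In *Scheme (S2)*, $\alpha\le\bar\alpha$, $\beta\le\bar\beta$, and
$$p:=\max_i\max\{p_m^{-1/2},p_{\zeta_i},p_{\eta_i}\}<1,\qquad 0<\gamma\le c\min\{\alpha,\beta,1-p\}.$$
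The constant $c\in(0,c_0]$ is fixed in Appendix E and depends on the same data as $c_0$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $i$ be any agent.

(i) Every run satisfying (5) obeys
$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|\nabla F(x_{i,k})\|^2\le C\Big(\frac1{\gamma(K+1)}+\nu\Big). \tag{7}$$

(ii) Under *Scheme (S1)* and Assumption 4, this average tends to zero for every $a$. For Lebesgue-almost every $a$,
$$\liminf_{K\to\infty}\|\nabla F(x_{i,K+1})\|^2=0\ \text{ a.s.},\qquad\liminf_{K\to\infty}\mathbb E\|\nabla F(x_{i,K+1})\|^2=0 .$$

(iii) Under *Scheme (S2)* and Assumption 5,
$$\lim_{K\to\infty}\|\nabla F(x_{i,K+1})\|^2=0\ \text{ a.s.},\qquad\lim_{K\to\infty}\mathbb E\|\nabla F(x_{i,K+1})\|^2=0 .$$

The almost sure statements hold for any joint law of the runs with different horizons.

**Proof.** See Appendix E. ∎

*Remark 2.* Assumption 4 of [1] includes $\frac12<p_\beta<p_\alpha<p_\gamma<1$, $p_m\ge1+p_\beta$, $2p_\alpha-p_\beta-2p_\zeta\ge1$ and $p_\gamma+2p_\beta-2p_\eta\ge2$. These give $\vartheta\ge1-p_\gamma$, so every choice of exponents in [1] is covered. In *Scheme (S2)*, every choice of $\alpha,\beta,p_m,p_{\zeta_i},p_{\eta_i}$ in [1] is covered, and only the bound on $\gamma$ changes. We do not claim that $c$ is the best constant.

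**Theorem 2.** Under Assumptions 1–3 and (5),
$$\mathbb E\|\nabla F(x_{i,K+1})\|^2\le C\big((1-\kappa\mu\gamma)^{K+1}+\nu/\mu\big).$$
Under *Scheme (S1)* and Assumption 4, this is $O(K^{-\vartheta})$ for every $a$. Under *Scheme (S2)*, it is
$$O\Big((1-\kappa\mu\gamma)^K+p_m^{-K}+\max_ip_{\zeta_i}^{2K}+K\max_ip_{\eta_i}^{2K}\Big).$$

**Proof.** See Appendix F. ∎

*Remark 3.* The exponent stated in [1, Th. 2] is
$$\min\{p_m-p_\beta,\ 2p_\alpha-p_\beta-2p_\zeta,\ 2p_\beta-2p_\eta\}-p_\gamma .$$
The first two entries of $\vartheta$ improve on it, and the third corrects it. The spectral radius appearing in [1, Th. 3] is at least the last diagonal entry of the nonnegative matrix used there, hence at least $1-\kappa\mu\gamma$. The oracle complexity formulas of [1] are not considered here.

### C. Privacy analysis

The next bound is not used in the convergence proof. It shows that convergence remains compatible with a finite budget.

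**Theorem 3.** Let Assumption 2 hold, let $\alpha\le\bar\alpha$ and $\beta\le\bar\beta$, and let each batch be drawn without replacement. If $\rho_i=\sum_j\mathcal R_{ij}$ satisfies $4\sqrt dL\gamma\le\alpha\rho_i$, then Agent $i$ has privacy budget
$$\varepsilon_i=\frac\Lambda m\sum_{k=0}^K\Big(\frac1{\sqrt dL\,\sigma_k^{(\zeta_i)}}+\frac4{\sigma_k^{(\eta_i)}}\Big).$$

**Proof.** Fix the sampled indices and the values of all messages. Only Agent $i$'s variables then depend on its dataset. Denote their differences under adjacent datasets by $\Delta x_k,\Delta y_k,\Delta g_k$, and the largest $\ell_1$ norms over $k\le K$ by $\Delta_x,\Delta_y,\Delta_g$. With $\rho_i'=\sum_j\mathcal C_{ji}$,
$$\begin{aligned}\Delta x_{k+1}&=(1-\alpha\rho_i)\Delta x_k-\gamma\Delta y_k,\\ \Delta y_{k+1}-\Delta g_{k+1}&=(1-\beta\rho_i')(\Delta y_k-\Delta g_k)-\beta\rho_i'\Delta g_k .\end{aligned}$$
Both recursions start from zero, so $\Delta_x\le\Delta_y/(4\sqrt dL)$ and $\Delta_y\le2\Delta_g$. Also $\Delta_g\le\Lambda/m+\sqrt dL\Delta_x$. Hence $\Delta_y\le4\Lambda/m$ and $\Delta_x\le\Lambda/(\sqrt dLm)$.

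The density of the messages is a product of Laplacian densities centered at the agents' variables. Its logarithm therefore changes by at most $\varepsilon_i$. Averaging over the indices preserves this bound. ∎

*Remark 4.* The budget tends to zero if $p_m>\max\{0,1-p_{\zeta_i},1-p_{\eta_i}\}$ in *Scheme (S1)*, or if $p_m\min\{p_{\zeta_i},p_{\eta_i}\}>1$ in *Scheme (S2)*. The hypotheses of [1, Ths. 4, 5] imply these inequalities. Our condition on $\gamma$ is additional, though under Assumption 4 it holds for large $K$ whenever $\rho_i>0$. It controls the term $\sqrt dL\Delta_x$, which [1, Lemma 3] omits. A sensitivity recursion that retains such a term is used in [12].

## IV. Examples

All examples have $d=1$ and exact gradients. In the step-size conditions of [1], $1/0$ is read as $+\infty$.

For Examples 1–3, take $n=2$, $x_0=0$, $\mathcal R_{21}=\mathcal C_{12}=1$, and all other weights zero. Given a Lipschitz function $\psi$ and a number $b$, let $F'=-\psi/2$, $f_2(x)=bx$ and $f_1=2F-f_2$. Then $y_{2,k}=b(1-\beta)^k$. Adding the two tracking equations shows that $z_k=x_{1,k}$ satisfies
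$$z_{k+1}=z_k+\gamma\psi(z_k)+\gamma b(1-\beta)^k-\gamma\beta\sum_{l<k}\eta_{2,l}. \tag{8}$$
For $b=0$ and $\psi(z)=\pm z$, the solution is
$$z_k=\mp\beta\sum_{l<k}\big((1\pm\gamma)^{k-1-l}-1\big)\eta_{2,l}. \tag{9}$$

### A. Failure of the last iterate

**Example 1 (Scheme (S2)).** Let $b=0$, and let $\psi$ be 1-Lipschitz and compactly supported, with $\psi(z)=z$ on $[-1,1]$. Choose any step-sizes allowed by [1, Assumption 5]. Set all noise bases equal to $p=1/(1+\gamma)$, and let $p_m=p^{-2}$. That assumption permits these values.

Write $\eta_{2,l}=p^K\omega_l$ with independent $\omega_l\sim\mathrm{Lap}(1)$. The event $\beta\sum_{l\ge0}p^l|\omega_l|\le1$ has positive probability. Indeed, a remote tail is small with probability at least $1/2$, and the finitely many earlier terms are independently small with positive probability.

On this event, (9) stays in $[-1,1]$ for $k\le K+1$ and therefore solves (8). Thus
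$$z_{K+1}=-\beta\sum_{l\le K}(p^l-p^K)\omega_l\longrightarrow-\beta\sum_{l\ge0}p^l\omega_l ,$$
and the limit is almost surely nonzero. So $F'(x_{1,K+1})$ does not tend to zero in probability, and both claims of [1, Th. 1] for *Scheme (S2)* fail. Since $\gamma=(1-p)/p$, a restriction of order $1-p$ on $\gamma$ is needed in Assumption 5.

**Example 2 (Scheme (S1)).** Take $(p_\beta,p_\alpha,p_\gamma,p_m)=(0.6,0.8,0.9,2)$, all noise exponents $-2$, all $a_j=1/40$, and $b=40^3$. Let
$$\psi(z)=3\min\{z_+,1\}^{4/3}\ \ (z\le5),\qquad\psi(z)=3(6-z)_+\ \ (z\ge5).$$
Then $L=4$, $F$ attains its minimum, and [1, Assumption 4] holds.

Use the same noises in every run. Almost surely $\sum_l|\eta_{2,l}|<\infty$, and we fix such a realization. Put $T=(K+1)\gamma$. Then $T\to\infty$, $b\gamma/\beta=T^{-3}$, $\beta=O(T^{-6})$ and $\gamma=O(T^{-9})$.

Define $w_k=T^{-3}+\gamma\sum_{l<k}\psi(z_l)\ge T^{-3}$. Summing (8) gives, uniformly for $k\le K+1$,
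$$z_k=w_k-T^{-3}(1-\beta)^k+O(T^{-5}).$$
Hence $z_k=w_k(1+O(\epsilon_k))$, where $\epsilon_k=(1-\beta)^k+T^{-2}$. As long as $w_k\le1$, we have $\psi(z_k)=3w_k^{4/3}(1+O(\epsilon_k))$, and Taylor's formula gives
$$w_{k+1}^{-1/3}=w_k^{-1/3}-\gamma+O(\gamma\epsilon_k).$$
The errors sum to $O(1/T)$. Thus $w_k^{-1/3}=T-k\gamma+o(1)$ up to the first index with $w_k>1$, and this index must satisfy $k\gamma=T-1+o(1)$.

Since $0\le\psi\le3$, it follows that $1\le w_{K+1}\le4+o(1)$. Therefore $|F'(x_{1,K+1})|^2\to9/4$ almost surely, and in expectation by bounded convergence. Both claims of [1, Th. 1] for *Scheme (S1)* fail.

### B. Effect of the tracking noise

**Example 3.** Let $b=0$ and $\psi(z)=-z$, so that $F$ is strongly convex. Suppose $\eta_{2,l}$ has the same scale $\sigma$ throughout a run. Since $K\gamma\to\infty$ in both schemes, (9) gives $\mathbb Ez_{K+1}^2\sim2K\beta^2\sigma^2$.

Under *Scheme (S2)* this has order $Kp_{\eta_2}^{2K}$, so the factor $K$ in Theorem 2 is necessary. Under *Scheme (S1)*, take $(p_\beta,p_\alpha,p_\gamma,p_m)=(0.6,0.9,0.95,2)$ and zero noise exponents. The error has order $K^{-0.2}=K^{-\vartheta}$, whereas [1, Th. 2] states $O(K^{-0.25})$.

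### C. Effect of the graph

**Example 4.** The explicit threshold in [1, Assumption 5] does not ensure stability, however fast the noises decay. Let $n$ be a large multiple of 3. Let $\mathcal R$ be the path with weights $\mathcal R_{i,i-1}=1$, and let
$$\mathcal C=u\mathbf 1^\top,\qquad u=\big(\epsilon,\tfrac{1-\epsilon}{n-1},\dots,\tfrac{1-\epsilon}{n-1}\big)^\top,\qquad0<\epsilon\le1/n .$$
Take $f_i(x)=h_ix^2/2+b_ix$ with $\sum_ib_i=0$, where $h_i=1$ for $i\le2n/3$ and $h_i=-1$ otherwise. Then $F(x)=x^2/6$.

In the notation of [1], $r_1=3/4$ and $\|v_2\|^2\le2n$, so $Q_1>q:=1/(25\sqrt n)$. Hence $\beta=1/4$ and $\gamma=q\alpha$ are admissible there for all small $\alpha$.

For $\lambda>0$, put $P=\big(u\mathbf 1^\top+\frac{\alpha\lambda}{\alpha\lambda+\beta}\mathcal L_2\big)\operatorname{diag}(h)$. Substitution shows that $(1+\alpha\lambda)^k(x,Px)$ solves the noise-free recursion whenever $(\lambda I+\mathcal L_1+qP)x=0$. Let $\chi(\lambda)$ be the determinant of this matrix. At $\alpha=\epsilon=0$,
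$$\frac{\chi(\lambda)}{\lambda(1+\lambda)^{n-1}}=1+qh^\top(\lambda I+\mathcal L_1)^{-1}u .$$
As $\lambda\downarrow0$, this tends to
$$1+\frac q{n-1}\sum_i(i-1)h_i=1-\frac{qn(n+3)}{18(n-1)},$$
which is negative for large $n$.

By continuity, $\chi$ takes a negative value for all small $\epsilon,\alpha>0$. Since $\chi(\lambda)\to\infty$ as $\lambda\to\infty$, it has a positive zero. Let $x_0$ be a corresponding nonzero null vector, and put $b=Px_0-\operatorname{diag}(h)x_0$. Then $\sum_ib_i=0$ and $y_0=Px_0$. The means of (2) obey the noise-free recursion, so $\mathbb E|F'(x_{i,K+1})|^2\to\infty$ for some $i$.

## V. Conclusion

The private algorithm of [1] is exact gradient tracking with one input of mean square $O(\nu)$. Inequality (6) then gives stationarity on average and the Polyak–Łojasiewicz rates. For general nonconvex objectives, the last iterate can be leaving a stationary point just as the run ends. The conclusions of [1, Th. 1] are restored by a generic choice of constants in *Scheme (S1)* and by a small enough gradient step-size in *Scheme (S2)*.

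## Appendix A. Useful lemmas

Two textbook facts are used.

**Lemma A.1** (Doeblin; [13, Sec. 2.2]). If $P$ is row-stochastic and column $j$ of some power of $P$ is positive, then $P^k$ converges geometrically to $\mathbf 1\pi^\top$. Here $\pi$ is a probability vector with $\pi^\top P=\pi^\top$ and $\pi_j>0$.

**Lemma A.2** ([14, Lemma 1.2.3]). If $\nabla F$ is $L$-Lipschitz, then
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
Taking $y=x-\nabla F(x)/L$ gives $\|\nabla F(x)\|^2\le2L(F(x)-F_*)$.

## Appendix B. Proof of Lemma 1

Let $P_1=I-\bar\alpha\mathcal L_1$ and $P_2=I-\bar\beta\mathcal L_2$. The matrices $P_1$ and $P_2^\top$ are row-stochastic with positive diagonals. In their $n$-th powers, the column of the common root is positive. Lemma A.1 gives stationary vectors $v_1/n$ and $v_2/n$, both positive at that root, so $\kappa>0$.

(i) The projection $W_j$ commutes with $P_j$, and $P_j^kW_j\to0$ geometrically. Define
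$$N_j(z)=\sum_{k\ge0}\|P_j^kW_jz\| .$$
Then $\|W_jz\|\le N_j(z)\le\Gamma\|W_jz\|$ for some $\Gamma\ge1$, and
$$N_j(P_jz)=N_j(z)-\|W_jz\|\le(1-1/\Gamma)N_j(z).$$
Now $A=(1-\alpha/\bar\alpha)I+(\alpha/\bar\alpha)P_1$, and likewise for $B$. The triangle inequality gives (i) with $r=1/(\Gamma\max\{\bar\alpha,\bar\beta\})$.

(ii) By induction, the formula holds with $H_0=I$ and $H_j=-\beta B^{j-1}\mathcal L_2$. For $j\ge1$ we have $W_2H_j=H_j$, so (i) gives $\|H_j\|\le C\beta(1-r\beta)^{j-1}$. These bounds sum to $C/r$. ∎

## Appendix C. Proof of Lemma 2

Write $Z_k=Y_k+e_k$ and $G_k=\nabla F(\bar X_k)$.

**Step 1: The disagreement contracts.** We have $X_{k+1}-X_k=-\alpha\mathcal L_1W_1X_k-\gamma Z_k$. By Lemma 1(i) and the Lipschitz continuity of $\nabla f$, there is $C_1>0$ with
$$\begin{aligned}N_1(X_{k+1})&\le(1-r\alpha)N_1(X_k)+C_1\gamma\|Z_k\|,\\ N_2(Y_{k+1})&\le(1-r\beta)N_2(Y_k)+C_1\alpha N_1(X_k)+C_1\gamma\|Z_k\| .\end{aligned}$$
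Fix $\delta=r/(2C_1)$, and put $\tau=\frac r2\min\{\alpha,\beta\}\le\frac12$. Then $D_{k+1}\le(1-\tau)D_k+C\gamma\|Z_k\|$. By convexity of the square,
$$D_{k+1}^2\le(1-\tau)D_k^2+C\frac{\gamma^2}\tau\|Z_k\|^2 . \tag{10}$$

**Step 2: The average descends.** Since $\mathbf 1^\top B=\mathbf 1^\top$, induction gives $\mathbf 1^\top Y_k=\sum_i\nabla f_i(X_{i,k})$. Hence $Y_k=W_2Y_k+\frac1nv_2\sum_i\nabla f_i(X_{i,k})$. The rows of $W_1X_k$ are $X_{i,k}-\bar X_k$, so
$$\|Z_k-v_2G_k\|\le C(D_k+\|e_k\|). \tag{11}$$
Apply Lemma A.2 to $\bar X_{k+1}=\bar X_k-\gamma v_1^\top Z_k/n$. By (11) and Young's inequality,
$$\begin{aligned}F(\bar X_{k+1})-F(\bar X_k)&\le-\kappa\gamma\|G_k\|^2+C\gamma\|G_k\|(D_k+\|e_k\|)+C\gamma^2\|Z_k\|^2\\&\le-\tfrac34\kappa\gamma\|G_k\|^2+C\gamma(D_k^2+\|e_k\|^2)+C\gamma^2\|Z_k\|^2 .\end{aligned}\tag{12}$$

**Step 3: Add the two estimates.** By (11), $\|Z_k\|^2\le C(\|G_k\|^2+D_k^2+\|e_k\|^2)$. For $\gamma\le\tau$, (10) and (12) therefore give
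$$V_{k+1}\le V_k-\Big(\frac{3\kappa}4-C\frac\gamma\tau\Big)\gamma\|G_k\|^2-\Big(\frac\tau\gamma-C\Big)\gamma D_k^2+C\gamma\|e_k\|^2 .$$
Under (5), $\gamma/\tau\le2c_0/r$. Choose $c_0\le r/2$ so small that the two brackets are at least $\kappa/2$ and $\kappa L$. This proves (6). It also gives $\max\{\gamma,\kappa L\gamma\}\le\tau<1$. ∎

## Appendix D. Proof of Lemma 3

Define
$$s_0=0,\qquad s_{k+1}=(1-\gamma)As_k+\alpha\mathcal R\zeta_k,\qquad X_k=x_k-s_k,$$
and define $Y_k$ by the second line of (4). Subtracting from (2) gives $X_{k+1}=AX_k-\gamma(y_k-As_k)$. So the first line of (4) holds with
$$e_k=y_k-Y_k-As_k .$$
The noises are independent and centered, and the powers of $A$ are bounded. Hence
$$\mathbb E\|s_k\|^2\le C\alpha^2\sigma_\zeta^2\sum_{j\ge0}(1-\gamma)^{2j}\le C\nu .$$
By (3) and Lipschitz continuity, $b_k=g_k-\nabla f(X_k)$ then satisfies $\|b_k\|_{L^2}\le C\sqrt\nu$. Subtracting the two tracking recursions and using Lemma 1(ii) gives
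$$y_k-Y_k=\sum_{l\le k}H_{k-l}b_l+\beta\sum_{l<k}B^{k-1-l}\mathcal C\eta_l .$$
The first sum has $L^2$ norm at most $C\sqrt\nu$ by the triangle inequality. The second term has mean square at most $C(K+1)\beta^2\sigma_\eta^2\le C\nu$ by independence. Thus $\mathbb E\|e_k\|^2\le C\nu$. ∎

## Appendix E. Proof of Theorem 1

**Step 1: The average.** Since $\|x_{i,k}-\bar X_k\|\le D_k+\|s_k\|$,
$$\|\nabla F(x_{i,k})\|^2\le C(U_k+\|s_k\|^2). \tag{13}$$
Summing (6), with $V_0\le C$ and $V_{K+1}\ge0$, gives
$$\sum_{k=0}^KU_k\le\frac C\gamma+C\sum_{k=0}^K\|e_k\|^2 . \tag{14}$$
Taking expectations and applying Lemma 3 proves (7).

**Step 2: Scheme (S1).** By Assumption 4, (5) holds for large $K$, and the right side of (7) is $O(K^{p_\gamma-1}+K^{-\vartheta})$. Both facts are uniform for $a$ in compact subsets of $(0,\infty)^4$.

To reach the last iterate, observe that the output of one run is an intermediate iterate of a longer run with rescaled constants. For $w\in(0,\infty)^4$, let $\Phi_k(w)$ be the value of $\mathbb E\|\nabla F(x_{i,k})\|^2$ for step-sizes $w_1,w_2,w_3$ and sampling number $\lfloor w_4\rfloor+1$. It does not depend on the horizon, because the noise scales do not. It is measurable, because the iterates are continuous in the step-sizes. The run with horizon $K$ uses $w=S_Ka$, where
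$$S_K=\operatorname{diag}\big((K+1)^{-p_\alpha},(K+1)^{-p_\beta},(K+1)^{-p_\gamma},K^{p_m}\big).$$

For $K\ge1$, the map $S_K$ preserves the measure $d^\times a=da/(a_1a_2a_3a_4)$. For $J\le K<2J$, the diagonal entries of $S_{2J}^{-1}S_K$ lie in $[2^{-p_m},2]$. So for each compact $Q\subset(0,\infty)^4$ there is a compact $Q'\subset(0,\infty)^4$ with $S_KQ\subset S_{2J}Q'$ for all such $J,K$. Changing variables in each term gives
$$\int_Q\frac1J\sum_{K=J}^{2J-1}\Phi_{K+1}(S_Ka)\,d^\times a\ \le\ \int_{Q'}\frac1J\sum_{k=0}^{2J}\Phi_k(S_{2J}a)\,d^\times a .$$
The right side tends to zero by (7) with horizon $2J$.

By Fatou's lemma, the left integrand has lower limit zero for almost every $a\in Q$. Since $Q$ is arbitrary, $\liminf_K\Phi_{K+1}(S_Ka)=0$ for almost every $a$. This is the mean square claim. Fatou's lemma on the probability space then gives the almost sure claim.

**Step 3: Scheme (S2).** Let $(X^\circ,Y^\circ)$ solve (4) with $e_k=0$. This trajectory does not depend on $K$. Along it $\sum_kU_k<\infty$ by (14), so $\nabla F(X^\circ_{i,k})\to0$.

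For the run with horizon $K$, put $M_k=\max_{l\le k}\max_j\|X_{j,l}-X_{j,l}^\circ\|$. Lemma 1(ii) gives $\|Y_k-Y_k^\circ\|\le C_2M_k$, where $C_2$ depends only on $\mathcal R,\mathcal C,\bar\alpha,\bar\beta,L$. Since $A$ is row-stochastic,
$$M_{k+1}\le(1+C_2\gamma)M_k+\gamma\|e_k\|,\qquad M_0=0 .$$
Set $c=\min\{c_0,1/C_2\}$, so that $1+C_2\gamma\le2-p$. As $\nu=O(Kp^{2K})$, Lemma 3 yields
$$\|x_{i,K+1}-X^\circ_{i,K+1}\|_{L^2}=O\big(K^{3/2}(p(2-p))^K\big).$$
Since $p(2-p)<1$, the series $\sum_K\mathbb E\|x_{i,K+1}-X^\circ_{i,K+1}\|^2$ converges. The difference therefore tends to zero in mean square and almost surely. Lipschitz continuity of $\nabla F$ completes the proof. ∎

## Appendix F. Proof of Theorem 2

Assumption 3 and Lemma A.2 give $\mu V_k\le U_k\le LV_k$. By (6) and Lemma 3,
$$\mathbb EV_{k+1}\le(1-\kappa\mu\gamma)\mathbb EV_k+C\gamma\nu .$$
Hence $\mathbb EV_{K+1}\le C(1-\kappa\mu\gamma)^{K+1}+C\nu/\mu$, and (13) gives the stated bound. Under *Scheme (S1)*, the first term decays faster than any power of $K$, and $\nu=O(K^{-\vartheta})$. Under *Scheme (S2)*, substitute the parameters into $\nu$. ∎
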